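# Optimal round complexity of essentially decentralized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essentially decentralized optimization methods supplement neighbor-to-neighbor messages with a few global scalars. Their superlinear convergence is known in terms of outer iterations. This paper determines the number of communication rounds they need. We consider deterministic methods with tame (for instance, semialgebraic) real computations, neighbor messages of any length, and $\beta$ global scalars per round. Each of the $n$ coupling constraints involves two subsystems. In the worst case over networks, computing a Newton step to arbitrary accuracy takes $\Theta(n^{2/3}\beta^{-1/3})$ rounds for $1\le\beta\le n^2$. The termination bound of decentralized conjugate gradients is $n$ iterations. For $1\le\beta\le n$ and large $n$, a uniform local error estimate of order $q>1$ takes $\Theta\big(n^{2/3}\beta^{-1/3}(1+\log q/\log n)\big)$ rounds, among all such methods that use boundedly many local evaluations or local solves per round. For $\beta=1$, we also determine the cost of a Newton step on each individual tree network up to a constant factor.

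## I. Introduction

Optimization problems in networked control consist of local problems tied together by coupling constraints. Engelmann, Stomberg and Faulwasser [1] solve them by an interior point method, d-IP, whose subsystems talk to their neighbors and share only a few scalars globally. They call such a method *essentially decentralized*, and they prove local superlinear convergence.

This rate counts outer iterations. Each of them calls an inner solver for a Newton system, and superlinear convergence requires ever more accurate solves [3]. With $n$ coupling constraints, the conjugate gradient solver d-CG [2] is guaranteed to terminate within $n$ iterations. Collecting all data through neighbor messages takes as many rounds as the network diameter, which can also be $n$. These bounds leave open whether a few global scalars help at all in the worst case.

Related results address other settings. The lower bounds in [4], [5] concern first-order methods without global communication. The Newton method in [6] is quadratic in outer iterations but has a linear guarantee in communication rounds. Message passing on trees [7] gives exact steps in a number of rounds proportional to the height. The hybrid model of distributed computing [8], [9] combines local and global communication, and it admits fast approximate Laplacian solvers [10]. There, however, every node has its own global bandwidth.

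The closest lower bound is due to Luo and Tsitsiklis [11], who work in Abelson's model of real-valued messages [12]. For a restricted class of protocols, they show that two processors need $\Omega(k^2)$ messages to compute an entry of the inverse of the sum of their $k\times k$ matrices.

This paper gives matching upper and lower bounds for tame deterministic methods with unrestricted neighbor messages, $\beta$ global scalars per round, and pairwise coupling constraints. Throughout,

$$\tau\doteq n^{2/3}\beta^{-1/3}.$$

- For $\beta\le n^2$, a Newton step can be computed exactly in $O(\tau)$ rounds on every network. On some networks, no solver reaches arbitrary accuracy in fewer than $\Omega(\tau)$ rounds (Theorem 1).
- For $\beta\le n$ and large $n$, a uniform local error estimate of order $q$ costs $\Theta(\tau(1+\log q/\log n))$ rounds in the worst case (Theorem 2). The lower bound allows memory and exact local solves. Thus reusing information saves a factor $\log n$ over exact Newton steps, and no more.
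- For $\beta=1$, an explicit cut formula gives the cost of a Newton step on every tree network up to a constant factor (Theorem 3).

The algorithms combine substructuring [13] with Shamanskii's reuse of Jacobians [14]. What makes them fast is a graph partition with small *squared* boundary sizes and no logarithmic loss. The lower bounds rest on a two-processor estimate that is quantitative and additive over independent systems.

Section II states the problem and the communication model. Section III decomposes the Newton step, and Section IV proves that the resulting bound is optimal. Section V treats the order of local convergence, and Section VI studies tree networks.

## II. Preliminaries and problem statement

As in [1], we consider

$$\min_{x}\sum_{i\in\mathcal S}f_i(x_i)\quad\text{s.t.}\quad g_i(x_i)=0,\ \ h_i(x_i)\le0\ \ (i\in\mathcal S),\qquad\sum_{i\in\mathcal S}A_ix_i=b.\tag{1}$$

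Each coupling row involves exactly two subsystems. The *network* $G$ is the multigraph on $\mathcal S$ with one edge per coupling row. We assume that it is connected and has between $1$ and $n$ edges. Distances and diameters are measured in $G$. For $C\subseteq\mathcal S$, let $\partial C$ be the set of edges with exactly one end in $C$.

### A. The Newton system

Let $p_i=(x_i,v_i,\gamma_i,\mu_i)$ collect the local variables, slacks and multipliers. Let $\lambda$ be the coupling multiplier and $p=((p_i)_i,\lambda)$. A primal-dual Newton step solves

$$J_i\Delta p_i+\tilde A_i^\top\Delta\lambda=r_i\quad(i\in\mathcal S),\qquad\sum_{i\in\mathcal S}(\tilde A_i\Delta p_i-t_i)=0.\tag{2}$$

Here $\tilde A_i=(A_i\ 0\ 0\ 0)$, and $t_i$ is the share of subsystem $i$ in the coupling residual, supported on its own rows. Subsystem $i$ knows $J_i,\tilde A_i,r_i,t_i$. We require (2) to be nonsingular, but the blocks $J_i$ may be singular.

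Let $F$ be the KKT residual of (1), with complementarity written as $\operatorname{diag}(v_i)\mu_i=0$. For $K\ge1$, a KKT point $p^\star$ is *$K$-regular* if $\|\nabla F(p^\star)^{-1}\|\le K$ and $\nabla F$ is $K$-Lipschitz within distance $1/K$ of $p^\star$. This holds for some $K$ under Lipschitz second derivatives, LICQ, strict complementarity and the second-order sufficient condition.

### B. The communication model

**Assumption 1 (Rounds).** The method is deterministic, and all subsystems know $G$. In a round, each subsystem computes locally, sends real vectors of any length to its neighbors, and contributes to $\beta\ge1$ global scalars. Each global scalar is a sum, minimum or maximum of one contribution per subsystem, and all subsystems receive its value. Outputs are computed locally after the last round.

One iteration of d-CG takes $O(1)$ rounds. A subsystem can *publish* a number by contributing it to a sum to which all others contribute zero.

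Some restriction on computations is needed, since otherwise one scalar could encode all data by interleaving digits.

**Assumption 2 (Tameness).** For fixed network and dimensions, all local computations are definable in one o-minimal expansion of the real field [15]. This includes their dependence on any tolerance.

We call such maps *tame*. Any bounded number of arithmetic operations, comparisons, roots, exponentials, logarithms, matrix factorizations and exact solves of semialgebraic optimization problems is allowed [15], [16]. Our algorithms are semialgebraic.

An *inner solver* receives (2) and a tolerance $\eta>0$. Each subsystem returns its $\Delta p_i$ and the entries of $\Delta\lambda$ on its edges, with overall relative error at most $\eta$. Let $T(G,\beta)$ be the least number of rounds in which some inner solver does this for every nonsingular system on $G$ and every $\eta$.

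A *method for (1)* starts from a point $p^0$ and accesses the local functions by a bounded number of queries per round. A query evaluates $f_i,g_i,h_i$ and two derivatives at a *query point*. This point is either chosen directly or, as in ADMM, obtained by minimizing $f_i$ plus a convex quadratic over the local feasible set.

The method *attains order $q$ in $t$ rounds* if, for every $K$ and all fixed dimensions, its output satisfies

$$\|p^0-p^\star\|\le\rho\quad\Longrightarrow\quad\|x^t-x^\star\|=O(\rho^q)\qquad(\rho\to0),\tag{3}$$

uniformly over problems on $G$ with a $K$-regular point $p^\star$. Let $T_q(G,\beta)$ be the least such $t$ over all methods.

## III. Decomposition of the Newton step

### A. Condensing a set of subsystems

Put $w_i=\tilde A_i\Delta p_i-t_i$. The coupling row of an edge $e$ with ends $i,j$ reads $[w_i]_e+[w_j]_e=0$. The *boundary values* of $C\subseteq\mathcal S$ are the pairs $([\Delta\lambda]_e,[w_i]_e)$, where $e\in\partial C$ and $i$ is the end of $e$ in $C$.

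Let $\mathcal R(C)\subseteq\mathbb R^{2|\partial C|}$ be the set of boundary values that extend to a solution of the local equations of $C$ and the coupling rows inside $C$. This is a nonempty affine subspace. It replaces the Schur complement of $C$, which need not exist.

We describe $\mathcal R(C)$ by its point $c_C$ of least norm and the orthogonal projector $\Pi_C$ onto its direction space. This takes at most

$$4|\partial C|^2+2|\partial C|\le6|\partial C|^2$$

numbers. The projector does not depend on the right-hand side of (2).

If $C$ is partitioned, then $\mathcal R(C)$ is determined by the subspaces of its parts. One imposes equal multipliers and opposite values of $w$ on edges between parts, and then projects onto the boundary values of $C$.

For a partition of $\mathcal S$, every solution of these matching conditions extends to a solution of (2). The conditions therefore have a unique solution, and it determines the step inside each part uniquely.

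### B. Choosing the clusters

The cost of publishing the subspaces is quadratic in the boundary sizes. The following lemma controls this cost. Its proof combines ball growing [17], a Vitali covering, and the uncrossing used for min-max cuts [18].

**Lemma 1 (Partition).** For every $R>0$, there is a partition $\mathcal P$ of $\mathcal S$ into sets of diameter at most $2R$ such that

$$\sum_{C\in\mathcal P}|\partial C|^{4/3}\le(81n/R)^{4/3}.$$

In particular, $\sum_C|\partial C|^2\le(81n/R)^2$ and $\sum_C|\partial C|\le(81n/R)^{4/3}$.

*Proof.* Regard each edge as an interval of length one. Let $\operatorname{vol}(i,r)$ be the total length of the open ball of radius $r$ about $i$. Let $r_i$ be the largest of $R/3,R/9,\dots$ with

$$\operatorname{vol}(i,r_i)>n(r_i/R)^4.$$

It exists because $\operatorname{vol}(i,r)\ge r$ for $r\le1$. Maximality gives

$$\operatorname{vol}(i,3r_i)\le81n(r_i/R)^4.\tag{4}$$

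For $r_i=R/3$, this follows instead from $\operatorname{vol}\le n$.

Scan the subsystems in order of non-increasing $r_i$. Keep $i$ as a center if $\operatorname{dist}(i,j)\ge r_i+r_j$ for all earlier centers $j$. The balls of radius $r_i$ about the centers are disjoint, so

$$\sum_{i\text{ center}}(r_i/R)^4\le1.\tag{5}$$

Moreover, every subsystem is within distance $2r_i$ of some center $i$.

Let $D_i(s)$ be the set of subsystems within distance $s$ of the center $i$. Then

$$\int_{2r_i}^{3r_i}|\partial D_i(s)|\,ds\le\operatorname{vol}(i,3r_i).$$

By (4), some $s\in(2r_i,3r_i)$ satisfies $|\partial D_i(s)|\le81(n/R)(r_i/R)^3$. These sets cover $\mathcal S$ and have diameter at most $2R$. By (5), they satisfy the claimed bound.

It remains to make them disjoint. For any two sets, counting edges gives

$$|\partial(C\setminus D)|+|\partial(D\setminus C)|\le|\partial C|+|\partial D|.$$

If $C$ and $D$ overlap, we can therefore remove the overlap from one of them without enlarging its boundary. The union is unchanged and the total size decreases, so repeating this step ends in a partition.

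The last two claims follow from $\|\cdot\|_2\le\|\cdot\|_{4/3}$ and from integrality. ∎

### C. The inner solver

**Algorithm 1** (exact solution of (2), given a partition $\mathcal P$ from Lemma 1).

1. Forward the local data for $\lfloor2R\rfloor$ rounds, so that every subsystem knows the data of its cluster.
2. One member of each $C\in\mathcal P$ publishes $\Pi_C$ and $c_C$.
3. Every subsystem solves the matching conditions and then the equations of its own cluster.

Take $R=27\tau$. Since $\tau^3=n^2/\beta$, step 2 publishes at most $6(3n/\tau)^2=54\beta\tau$ numbers. Hence

$$T(G,\beta)\le108\tau+1\qquad\text{for every }G.\tag{6}$$

**Remark 1 (Use in d-IP).** Algorithm 1 needs no coordinator and has residual zero. It can replace d-CG in [1] without affecting the convergence theorem there. Unlike d-CG, it sends long neighbor messages and solves larger local systems. We count neither cost.

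## IV. A lower bound for the Newton step

### A. Two processors

Let $\operatorname{Sym}_k$ denote the symmetric $k\times k$ matrices. Processor $\mathsf A$ holds $U=(U_j)_j$, and processor $\mathsf B$ holds $V=(V_j)_j$, where $U_j,V_j\in\operatorname{Sym}_{k_j}$. The data $z=(U,V)$ range over a bounded open box. Both processors know a small parameter $\varepsilon>0$. Define

$$x_j(z,\varepsilon)=\big(H_j(\varepsilon)+\varepsilon(U_j+V_j)\big)^{-1}e_1,\tag{7}$$

where $e_1$ is the first unit vector and $H_j$ is tame and symmetric, with a positive definite limit as $\varepsilon\to0$.

The processors send $M$ real messages in a fixed order. Each is a tame function of $\varepsilon$, the earlier messages and the sender's data. An *estimate* is a tame function of $\varepsilon$, all messages and the data of one processor.

**Lemma 2 (Two-processor error).** Suppose that $16M<\sum_jk_j^2$. Then there is an index $j$ with the following property. For any finite list of estimates $\hat x$, some $z$ satisfies

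$$\|\hat x(z,\varepsilon)-x_j(z,\varepsilon)\|=\Omega(\varepsilon^{M+1})\qquad(\varepsilon\to0)$$

for all estimates in the list.

The proof is in the appendix. The lemma applies to networks through the following simulation.

Suppose that only the subsystems in a set $\mathcal A$ have data depending on $U$, and only those in $\mathcal B$ have data depending on $V$. Let $\operatorname{dist}(\mathcal A,\mathcal B)>2T$. Given the global scalars, the state of a subsystem during $T$ rounds depends only on data within distance $T$.

Thus $\mathsf A$ can simulate the subsystems within distance $T$ of $\mathcal A$, and $\mathsf B$ can simulate the others. Each global scalar is recovered from their two partial sums, minima or maxima. The simulation uses

$$M=2\beta T\tag{8}$$

messages. Anything computed by a subsystem in $\mathcal A$ or $\mathcal B$ is an estimate.

### B. Placing the systems in a network

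A *link* is a pair of neighbors, and its *width* is the number of edges between them. A *bundle of size $k$* is a rooted tree of links, together with:

- a subspace $\mathcal X_i\subseteq\mathbb R^k$ at each node, equal to $\mathbb R^k$ at the root. At any other node, $\mathcal X_i$ lies in the subspace of the parent, and its dimension is at most the width of the link to the parent;
- vectors $a_l$, each placed at a node $i$ with $a_l\in\mathcal X_i$, such that the matrices $a_la_l^\top$ span $\operatorname{Sym}_k$. The nodes that hold these vectors are called *terminals*.

**Proposition 1.** Let $T=T(G,\beta)$. Suppose that $G$ contains node-disjoint bundles of sizes $k_j$, and that every root is at distance more than $2T$ from every terminal. Then

$$\sum_jk_j^2\le32\beta T.$$

*Proof.* We construct a quadratic program, one bundle at a time, and omit the index $j$. Node $i$ has a variable $x_i\in\mathcal X_i$, written in an orthonormal basis, and cost $\frac12\|x_i\|^2$. At each non-root node, coupling rows require $x_i$ to be the orthogonal projection of its parent's variable. On the feasible set, $x_i$ is therefore the projection of the root variable $x$.

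Add $\frac\varepsilon2x^\top Ux-e_1^\top x$ to the cost of the root. Write $V=\sum_l\theta_l(V)a_la_l^\top$ with linear functions $\theta_l$. At the terminal $i$ that holds $a_l$, add $\frac\varepsilon2\theta_l(V)(a_l^\top x_i)^2$.

Each unused edge of $G$ equates two extra variables with cost $\frac12(\cdot)^2$. For small $\varepsilon$, all local Hessians are positive definite, and LICQ holds.

Since $a_l^\top x_i=a_l^\top x$, the optimal root variable is (7), with $H$ the sum of the projectors onto the $\mathcal X_i$. The Newton step from $p=0$ equals the primal-dual solution, which is bounded as $\varepsilon\to0$.

Run an optimal inner solver with $\eta=\varepsilon^{M+2}$, where $M$ is given by (8). The roots obtain estimates with error $O(\varepsilon^{M+2})$ for every $z$. Lemma 2 forces $16M\ge\sum_jk_j^2$. ∎

The Newton matrices in this proof converge to a nonsingular matrix. The bound therefore also holds if the tolerance is imposed on the residual, as in [1].

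**Theorem 1 (Cost of a Newton step).** Suppose that Assumptions 1 and 2 hold and $1\le\beta\le n^2$. With the maximum taken over networks with at most $n$ edges,

$$\tau/128\le\max_GT(G,\beta)\le109\,\tau.$$

*Proof.* The upper bound is (6), since $\tau\ge1$. For the lower bound, take a chain of $L$ links of width $k$, where

$$k=\lfloor(n\beta)^{1/3}\rfloor,\qquad L=\lfloor n/k\rfloor.\tag{9}$$

The chain is a bundle of size $k$, with the root at one end and all vectors $a_l$ at the other. By Proposition 1, either $2T\ge L$ or $32\beta T\ge k^2$. The claim follows from $L\ge\tau/2$ and $k^2/\beta\ge\tau/4$. ∎

## V. Local convergence

A method for (1) need not solve Newton systems, and it can reuse earlier information. Theorem 1 alone therefore does not limit its rate.

**Theorem 2 (Cost of order $q$).** Suppose that Assumptions 1 and 2 hold. There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $1\le\beta\le n$ and $q>1$,

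$$c\,\tau\Big(1+\frac{\log q}{\log n}\Big)\le\max_GT_q(G,\beta)\le C\,\tau\Big(1+\frac{\log q}{\log n}\Big).$$

The lower bound holds already for strongly convex problems whose only constraints are the coupling constraints.

### A. Proof of the upper bound

We first show that further right-hand sides are much cheaper than the first one. Apply Lemma 1 with $R=\tau$ to obtain clusters. Apply it again with

$$R=\ell\doteq\tau n^{-1/12}=n^{7/12}\beta^{-1/3}\ge1.$$

Call the nonempty intersections of the two partitions *cells*. Every cell has diameter at most $2\ell$. The boundary sizes of all cells and all clusters add up to

$$O\big((n/\ell)^{4/3}\big)=O\big(\beta\,(n/\beta)^{5/9}\big)=O(\beta\ell).\tag{10}$$

In $O(\tau)$ rounds, every subsystem learns the matrices of its cluster, and all cluster projectors $\Pi_C$ are published. Each right-hand side is then processed as follows.

1. Every subsystem learns the right-hand side of its cell $D$. One member of $D$ publishes $c_D$.
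2. The members of a cluster $C$ now know $\mathcal R(D)$ for all its cells. They compute $c_C$, and one of them publishes it.
3. Every subsystem solves the matching conditions between clusters, then those between the cells of its cluster, and finally the equations of its own cell.

By (10), this takes $O(\ell)$ rounds.

Now freeze the Jacobian at $p^0$, as in [14], and perform $s=\lceil n^{1/12}\rceil$ steps

$$p^{m+1}=p^m-\nabla F(p^0)^{-1}F(p^m).$$

These are systems of the form (2) with a common matrix, so the whole cycle takes $O(\tau)$ rounds.

Put $\rho_m=\|p^m-p^\star\|$, and let $\rho_0\le1/(4K^2)$. Then $\|\nabla F(p^0)^{-1}\|\le2K$. By induction, $\rho_m\le\rho_0$ and

$$\rho_{m+1}\le2K^2(\rho_0+\rho_m)\rho_m\le4K^2\rho_0\rho_m.$$

One cycle thus has order $s+1$. Repeating it $\lceil\log q/\log(s+1)\rceil$ times attains order $q$. ∎

### B. Proof of the lower bound

Use the chain (9) with subsystems $0,\dots,L$ and variables $x_i\in\mathbb R^k$. The constraints are $x_i=x_{i+1}$, and the initial costs are $f_i=\frac12\|x_i\|^2$. The method starts at $p^0=0$.

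Let $T$ be the largest integer with $2T<L$ and $32\beta T<k^2$, and put $M=2\beta T$. Since $\tau\ge n^{1/3}$, for large $n$ we have

$$T\ge\tau/256,\qquad\log(M+4)=O(\log n).\tag{11}$$

*No order $q>1$ is attained in $T$ rounds.* Fix a positive integer $m$. Add $\frac\varepsilon2x^\top Ux-\varepsilon^me_1^\top x$ to $f_0$, and add $\frac\varepsilon2x^\top Vx$ to $f_L$. Then $\|p^\star\|=O(\varepsilon^m)$.

Apply Lemma 2 to the output of subsystem $0$ divided by $\varepsilon^m$. For some $(U,V)$, the error is $\Omega(\varepsilon^{m+M+1})$. Hence $q\le1+(M+1)/m$ for every $m$.

*The order after $\nu T$ rounds is at most $(M+4)^\nu$.* We change the functions only where they have not been queried, following the resisting-oracle idea [19]. Put

$$\varepsilon_\nu=\varepsilon^{(M+4)^{\nu-1}}.$$

Divide the rounds into phases of length $T$. We construct a semialgebraic family of problems, indexed by $\varepsilon$, with the following properties before phase $\nu$, for all small $\varepsilon$:

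- the Hessian of every $f_i$ is $I+O(\varepsilon)$ everywhere;
- $f_0$ and $f_L$ are quadratic on the closed ball of radius $2\varepsilon_\nu$ about the current minimizer $\bar x$;
- no earlier query point of subsystem $0$ or $L$ lies in this ball.

These properties hold for $\nu=1$. Fix a semialgebraic $C^3$ function $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. With $u=(x-\bar x)/\varepsilon_\nu$, add

$$\varepsilon_\nu^3\chi(u)\big(\tfrac12u^\top Uu-e_1^\top u\big)\ \text{ to }f_0,\qquad\varepsilon_\nu^3\chi(u)\,\tfrac12u^\top Vu\ \text{ to }f_L.\tag{12}$$

The Hessians change by $O(\varepsilon_\nu)$, so the functions remain strongly convex. All earlier answers remain valid. For a local solve, this holds because the gradient at the returned point is unchanged. In particular, the states at the start of the phase do not depend on $(U,V)$.

Let $H=(L+1)I+O(\varepsilon)$ be the Hessian of $\sum_if_i$ at $\bar x$ before the change. The new minimizer is

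$$\bar x^+=\bar x+\varepsilon_\nu^2\big(H+\varepsilon_\nu(U+V)\big)^{-1}e_1,$$

because this point lies in the region where $\chi=1$ and is stationary.

All query answers are semialgebraic in the query, $\varepsilon$ and $(U,V)$. We can therefore simulate the phase as in (8) and apply Lemma 2 with parameter $\varepsilon_\nu$. As estimates, take $(\tilde x-\bar x)/\varepsilon_\nu^2$, where $\tilde x$ ranges over the query points of subsystems $0$ and $L$ in this phase. In the last phase, include the output of subsystem $0$.

The lemma gives a fixed $(U,V)$ for which all these points have distance $\Omega(\varepsilon_\nu^{M+3})$ from $\bar x^+$. This exceeds $2\varepsilon_{\nu+1}=2\varepsilon_\nu^{M+4}$ for small $\varepsilon$. The new ball lies in the region where $\chi=1$, so the three properties persist.

After $\nu$ phases, the error is at least $\varepsilon^{(M+4)^\nu}$, whereas $\|p^\star\|=O(\varepsilon^2)$. The third derivatives of (12) are bounded independently of $\varepsilon$, and the KKT matrices converge to a nonsingular matrix. Hence all these problems are $K$-regular for one $K$, and the second claim follows.

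Together, the two claims give

$$T_q(G,\beta)\ge T\max\Big\{1,\frac{\log q}{\log(M+4)}-1\Big\}\ge\frac T3\Big(1+\frac{\log q}{\log(M+4)}\Big).$$

Now use (11). ∎

**Remark 2 (Meaning of the order).** Estimate (3) fixes the number of rounds and lets the initial error tend to zero. It covers every analysis that gives $\rho_{m+1}\le C\rho_m^{q_0}$ with uniform constants and a fixed number of rounds per iteration. It makes no claim about a single run on one fixed problem as $t\to\infty$.

## VI. A case study: tree networks

Chains, scenario trees and radial power grids lead to networks whose links form a tree. Let $d_e$ be the width of link $e$. For a set $E$ of links, let $\operatorname{diam}(G-E)$ be the largest diameter of a component after deleting $E$. Define

$$\sigma(G)\doteq\min_E\Big(\operatorname{diam}(G-E)+\sum_{e\in E}d_e^2\Big).$$

**Theorem 3 (Every tree).** Suppose that Assumptions 1 and 2 hold. For every tree network, with arbitrary widths,

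$$T(G,1)=\Theta(\sigma(G)),$$

with absolute constants.

*Proof.* Root the tree.

*Upper bound.* Take an optimal $E$ and share the data within each component. Process the links $e\in E$ from the leaves upward. The component directly below $e$ knows its own data and the subspaces already published for its child links. It can therefore publish $\mathcal R(C)$ for the whole subtree $C$ below $e$.

Then publish the $2d_e$ boundary values of each link in $E$, from the root downward. Every subsystem can now compute its step. The total is at most $\operatorname{diam}(G-E)+8\sum_{e\in E}d_e^2$ rounds.

*Lower bound.* Let $T=T(G,1)$ and $L=2T+1$. For each node $r$ whose depth is a multiple of $L$, let $E_r$ be a cheapest set of links that separates $r$ from its descendants $L$ levels below. Link $e$ costs $d_e^2$, and $\kappa_r$ denotes the cost of $E_r$.

Every downward path of $2L$ links meets some $E_r$. Hence

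$$\sigma(G)\le4L+\sum_r\kappa_r.\tag{13}$$

For each $r$ with $\kappa_r>0$, we construct a bundle. Give link $e$ the integer capacity

$$u_e=\max\{1,\lfloor d_e^2/64\rfloor\}\ge d_e^2/128.$$

By max-flow min-cut, there are at least $\kappa_r/128$ paths from $r$ to its descendants $L$ levels below, with at most $u_e$ paths using $e$. Keep $k_r^2$ of them, where $k_r$ is a power of two and $k_r^2\ge\kappa_r/512$.

Sort the paths by their endpoints in depth-first order. List the positions of a $k_r\times k_r$ array recursively, quadrant by quadrant, and match the two lists. For the path matched to $(\alpha,\alpha')$, place the vector $e_\alpha+e_{\alpha'}$ at its endpoint. The outer products of these vectors span $\operatorname{Sym}_{k_r}$. Let $\mathcal X_i$ be the span of the vectors whose paths pass through $i$.

These subspaces are nested, and we check their dimensions. The $u\le u_e$ paths through a link $e$ occupy consecutive positions in the list. If $u_e=1$, their vectors span at most one dimension.

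Otherwise, let $h$ be the least power of two with $h\ge\sqrt u$. The positions lie in at most two $h\times h$ squares. They involve at most $4h<8\sqrt u\le d_e$ indices, so the dimension is again at most $d_e$. We have a bundle of size $k_r$.

Split the roots into two classes by the parity of $\operatorname{depth}(r)/L$. Within one class, the bundles are disjoint, and roots and terminals differ in depth by at least $L$. Proposition 1 gives $\sum k_r^2\le32T$ for each class. Therefore

$$\sum_r\kappa_r\le2^{15}T.$$

If $T=0$, then $L=1$ and the root has $\kappa_r>0$, which is impossible. So $T\ge1$, and (13) gives $\sigma(G)=O(T)$. ∎

For example, a chain of $N$ subsystems with links of width $d$ has

$$T(G,1)=\Theta\big(\min\{N,d\sqrt N\}\big).$$

The termination bound of d-CG on this chain is $d(N-1)$ iterations. One global scalar per round gives more than a constant-factor gain over the diameter exactly when $d=o(\sqrt N)$.

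## VII. Summary and outlook

With a constant number of global scalars per round and unrestricted neighbor messages, the optimal worst-case cost of a Newton step for tame deterministic methods is $\Theta(n^{2/3})$ rounds. Any uniform superlinear order requires $\Omega(n^{2/3})$ rounds as well. For high orders, the optimal cost of doubling the order is $\Theta(n^{2/3}/\log n)$ rounds.

The analysis assumes exact real arithmetic, and we have not optimized the constants. It remains to determine whether the upper bounds survive with neighbor messages as short as those of d-CG. A constant-factor formula for individual meshed networks would also be of interest.

## Appendix

### A. Facts about tame maps

Consider tame maps on $Z\times(0,\varepsilon_0)$, where $Z$ is an open box. To *shrink* means to pass to a smaller open box and a smaller $\varepsilon_0$. Limits and order symbols refer to $\varepsilon\to0$ for each fixed $z$.

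We use definable choice and the following facts.

**(T1)** A scalar tame function has a limit in $[-\infty,\infty]$, and this limit is tame in $z$.

**(T2)** After shrinking, a tame map is $C^2$. If it takes finitely many values, it is constant after shrinking.

**(T3)** If $g\to0$ for all $z$, then after shrinking $D_zg\to0$ for all $z$.

Fact (T1) is the monotonicity theorem. For (T2), take a $C^2$ cell decomposition with $\varepsilon$ as the last coordinate, and use the lowest cell above an open base cell [15, Chs. 3 and 7].

To prove (T3), consider one partial derivative $g'$ of one component. By (T1) and (T2), after shrinking, its limit is zero throughout or has a fixed strict sign, say positive. In the latter case, further shrinking gives a constant $c>0$ with $\lim g'>c$ throughout the box.

Apply (T2) to the indicator of $g'>c$. After shrinking, $g'>c$ on all of $Z\times(0,\varepsilon_0)$. Integration along a coordinate segment contradicts $g\to0$.

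### B. Proof of Lemma 2

Equip $\bigoplus_j\operatorname{Sym}_{k_j}$ with the Frobenius inner product. Write $y\circ x=\frac12(yx^\top+xy^\top)$, and let $\sigma_s$ denote the $s$-th largest singular value.

*Step 1: directions that preserve the messages.* Shrink so that, for each $t\le M$, the first $t$ messages form a $C^2$ map of constant rank in $z$. Let $P_t(z,\varepsilon)$ be the orthogonal projector onto the kernel of its derivative. This projector is $C^1$.

Once the earlier messages are fixed, each message constrains the data of only one processor. For fixed $\varepsilon$, every level set is therefore a product. By the constant rank theorem, the range of $P_t$ consists of the velocities of curves in this product.

It follows that $P_t=P_t^{\mathsf A}\oplus P_t^{\mathsf B}$, and that $P_t^{\mathsf A}$ does not change when $V$ moves within the level set. Thus

$$D_VP_t^{\mathsf A}[\xi]=0\qquad\text{for }\xi\in\operatorname{range}P_t^{\mathsf B}.\tag{14}$$

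The same holds with the processors exchanged. The ranges decrease with $t$, by at most one dimension per message.

*Step 2: choice of the system.* By (T1), $P_M^{\mathsf A}$ and $P_M^{\mathsf B}$ converge to orthogonal projectors. The dimensions of their kernels add up to at most $M$.

Intersect these kernels with the summands $\operatorname{Sym}_{k_j}$, and shrink so that the dimensions of the intersections are constant. Since $16M<\sum_jk_j^2$, for some $j$ both intersections have dimension less than $k_j^2/16$. Fix this $j$, and write $k=k_j$ and $x=x_j$.

This choice has the following consequence, for either processor, every $t\le M$ and every $z$.

**(P)** Along no sequence $\varepsilon\to0$ are there subspaces of $\operatorname{Sym}_k$, of dimension at least $k^2/16$, on which $\|P_t^{\mathsf A}w\|=o(\|w\|)$ uniformly. The same holds for $P_t^{\mathsf B}$.

Indeed, $\|P_M^{\mathsf A}w\|\le\|P_t^{\mathsf A}w\|$. A limit of such subspaces would therefore lie in the kernel of the limit projector.

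*Step 3: the solution remains sensitive to both processors.* Define

$$\Lambda_t^{\mathsf A}y=P_t^{\mathsf A}(y\circ x),\qquad\Lambda_t^{\mathsf B}y=P_t^{\mathsf B}(y\circ x)\qquad(y\in\mathbb R^k).$$

With $W=H_j+\varepsilon(U_j+V_j)$, differentiation of (7) gives $D_Vx[\xi]=-\varepsilon W^{-1}\xi_jx$. Hence

$$D_Vx\,P_t^{\mathsf B}=-\varepsilon W^{-1}(\Lambda_t^{\mathsf B})^*,\tag{15}$$

and likewise for $\mathsf A$. The matrix $W$ has a positive definite limit, and $x$ has a nonzero limit. Also, $\|y\circ x\|\ge\|y\|\|x\|/\sqrt2$.

We claim that, after shrinking,

$$\sigma_1(\Lambda_M^{\mathsf A})=\Omega(\varepsilon^M),\qquad\sigma_1(\Lambda_M^{\mathsf B})=\Omega(\varepsilon^M).\tag{16}$$

If $k\le16$, the space $\mathbb R^k\circ x$ has dimension $k\ge k^2/16$. Property (P) then bounds both singular values away from zero.

Now let $k>16$ and $s=\lfloor k/2\rfloor+1$. We show by induction on $t$ that, after shrinking, $\sigma_s(\Lambda_t^{\mathsf A})$ and $\sigma_s(\Lambda_t^{\mathsf B})$ are $\Omega(\varepsilon^t)$. For $t=0$, the projectors are identities and the claim holds.

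Assume the claim for $t-1$. One message changes $\Lambda^{\mathsf B}$ by a map of rank at most one, so

$$\sigma_{s-1}(\Lambda_t^{\mathsf B})\ge\sigma_s(\Lambda_{t-1}^{\mathsf B})=\Omega(\varepsilon^{t-1}).\tag{17}$$

By (T1) and (T2), after shrinking, either the claim holds for $\Lambda_t^{\mathsf A}$, or $\sigma_s(\Lambda_t^{\mathsf A})=o(\varepsilon^t)$ throughout the box. Suppose the latter.

Choose tame orthonormal vectors $y_1,\dots,y_{k-s+1}$ with

$$g_a\doteq P_t^{\mathsf A}(y_a\circ x)=o(\varepsilon^t).$$

By (T2) and (T3), we may assume that they are $C^1$ and that $D_zg_a=o(\varepsilon^t)$.

Fix $z$. By (15) and (17), there are orthonormal vectors $\phi_1,\dots,\phi_{s-1}$ and bounded directions $\xi_l\in\operatorname{range}P_t^{\mathsf B}$ such that $D_Vx[\xi_l]=\varepsilon^t\phi_l$. Put

$$w_{al}=\varepsilon^{-t}D_Vy_a[\xi_l]\circ x+y_a\circ\phi_l.$$

The product rule and (14) give

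$$P_t^{\mathsf A}w_{al}=\varepsilon^{-t}D_Vg_a[\xi_l]=o(1).\tag{18}$$

Let $Q$ be the orthogonal projector onto $x^\perp$. It removes the first term of $w_{al}$:

$$Qw_{al}Q=(Qy_a)\circ(Q\phi_l).$$

Pass to a sequence $\varepsilon\to0$ along which all $y_a$ and $\phi_l$ converge. The limits of the $Qy_a$ span a space $Y$ of dimension at least $k-s$. The limits of the $Q\phi_l$ span a space $X$ of dimension at least $s-2$.

The kernel of the product $\circ$ on $Y\otimes X$ is $\bigwedge^2(X\cap Y)$. The limit products therefore span a space of dimension at least

$$\frac12\dim X\dim Y\ge\frac12(k-s)(s-2)\ge\frac{k^2}{8}-\frac k2\ge\frac{k^2}{16}.$$

Select pairs $(a,l)$ whose limit products form a basis of this space. For a combination $w=\sum c_{al}w_{al}$ over these pairs,

$$\|w\|\ge\|QwQ\|=\Omega(\|c\|),\qquad\|P_t^{\mathsf A}w\|=o(\|c\|),$$

uniformly in $c$, where the second bound is (18). This contradicts (P).

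The argument for $\Lambda_t^{\mathsf B}$ is symmetric. This completes the induction and proves (16).

*Step 4: the estimates.* Let $\hat x$ be an estimate of $\mathsf A$, and shrink so that it is $C^1$. It does not change when $V$ moves with all messages fixed. Hence $D_V\hat x\,P_M^{\mathsf B}=0$.

If $\hat x-x=o(\varepsilon^{M+1})$ on a box, then (T3) gives $D_Vx\,P_M^{\mathsf B}=o(\varepsilon^{M+1})$ on a smaller box. This contradicts (15) and (16).

By (T1) and (T2), after shrinking, $\|\hat x-x\|=\Omega(\varepsilon^{M+1})$ for every $z$ in the box. Estimates of $\mathsf B$ are treated symmetrically. Shrinking once for each estimate in the list proves the lemma. ∎

## References

[1] A. Engelmann, G. Stomberg, and T. Faulwasser, "An essentially decentralized interior point method for control," arXiv:2107.04664, 2021.

[2] A. Engelmann and T. Faulwasser, "Essentially decentralized conjugate gradients," arXiv:2102.12311, 2021.

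[3] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM J. Numer. Anal.*, vol. 19, 1982.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[5] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," *ICLR*, 2025.

[6] D. Jakovetić, N. Krejić, and G. Malaspina, "Distributed inexact Newton method with adaptive step sizes," arXiv:2305.13985, 2023.

[7] S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and I. Nielsen, "Distributed primal-dual interior-point methods for solving tree-structured coupled convex problems using message-passing," *Optim. Methods Softw.*, vol. 32, 2017.

[8] J. Augustine, K. Hinnenthal, F. Kuhn, C. Scheideler, and P. Schneider, "Shortest paths in a hybrid network model," *SODA*, 2020.

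[9] Y.-J. Chang, O. Hecht, D. Leitersdorf, and P. Schneider, "Universally optimal information dissemination and shortest paths in the HYBRID distributed model," arXiv:2311.09548, 2023.

[10] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, and T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," arXiv:2109.05151, 2021.

[11] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[12] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[13] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[14] V. E. Shamanskii, "A modification of Newton's method," *Ukrainian Math. J.*, vol. 19, 1967.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

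[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[17] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[18] Z. Svitkina and É. Tardos, "Min-max multiway cut," *APPROX*, 2004.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
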